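# Testing for a monotone density from dependent observations: $L_k$-distances to the concave majorant without mixing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F_n$ be the empirical distribution function of a time series and $\hat F_n$ its least concave majorant on $[0,1]$. We assume that the one-step conditional densities are twice continuously differentiable, with norms that are bounded on average, and that their average converges to a positive non-random function with strictly negative derivative. No mixing condition and no rate of convergence is imposed. We prove that the $L_k$-distance between $\hat F_n$ and $F_n$ is asymptotically normal, with a random centering and with the variance of the independent case. The test statistic of Kulikov and Lopuhaä estimates this centering automatically, so it is asymptotically standard normal however long the memory of the series is. We also obtain a Kiefer–Wolfowitz bound and a central limit theorem for the $L_p$-distance between the Grenander estimator and the average conditional density. Finally, we show that no consistent test keeps its level over all such ergodic series if the uniform density is added to the null hypothesis.

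## 1 Introduction

Monotonicity of a density is often a plausible assumption for waiting times, losses or absolute returns. Such data are usually collected over time, and little may be known about their dependence. This is a serious obstacle to testing the assumption, because under long memory even the rate of convergence of the empirical distribution function $F_n$ is unknown.

For independent observations there is a detailed theory of the distance between $F_n$ and its least concave majorant $\hat F_n$. Kiefer and Wolfowitz (1976) bounded the supremum distance; see Durot and Lopuhaä (2014) and Fang (2019) for extensions. Kulikov and Lopuhaä (2004, 2008) proved asymptotic normality of the $L_k$-distance. In the first of these papers they estimated the normalizing constants by kernel methods and obtained a test statistic $T_n$. Parallel limit theorems are due to Durot and Tocquet (2003), Groeneboom and Jongbloed (2013) and Lopuhaä and Musta (2018). Asymptotic normality of the $L_p$-error of the slope of $\hat F_n$, the Grenander estimator, goes back to Groeneboom (1985), Groeneboom, Hooghiemstra and Lopuhaä (1999), Kulikov and Lopuhaä (2005) and Durot (2007). These limit theorems rest on a strong approximation of the whole process by a Brownian motion or bridge.

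For dependent observations the theory is mainly pointwise, and it assumes either weak dependence or a specified form of long memory. See Anevski and Hössjer (2006) and Bagchi, Banerjee and Stoev (2016). We know of no limit theorem for the global distances above.

In this paper we show that the global theory needs no assumption on memory. It suffices that the conditional density of each observation given the past is smooth, and that the average $\bar f_n$ of these densities converges, at any rate, to a positive function with negative derivative. The limit theorems then hold with $\bar f_n$ in place of the marginal density $f$. The difference $\bar f_n-f$ can be much larger than the fluctuations under study. However, a kernel estimator follows $\bar f_n$ rather than $f$, so the effect of dependence cancels in $T_n$. The test can be used with its usual critical value, without estimating a long-run variance or a Hurst index.

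The proof has two ingredients. The first is the soft local time construction of Popov and Teixeira (2015), which de Bernardini, Gallesco and Popov (2018) used to compare Markov chains with independent sequences. It represents the sample as the points of a planar Poisson process below a smooth random curve. The curve depends on the Poisson process in an uncontrolled way, so we cannot condition on it. The second ingredient is therefore an expansion that holds uniformly over all smooth decreasing curves. This is possible because the distance to the concave majorant is invariant under addition of linear functions, which removes the largest part of a change in the curve. The comparison with $\bar f_n$ is borrowed from kernel estimation, see Wu and Mielniczuk (2002). There, the weakening of dependence by localization is known as whitening by windowing (Hart (1996)).

Section 2 contains the limit theorems and Section 3 the results on testing. In Section 4 we work out a long memory example. The proofs are in Section 5.

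## 2 Convergence of $L_k$-functionals under dependence

Let $X_1,\dots,X_n$ be real random variables adapted to a filtration $(\mathcal F_i)$. Suppose that on $[0,1]$ the conditional distribution of $X_i$ given $\mathcal F_{i-1}$ has a density $f_i$. Observations may fall outside $[0,1]$, so $\int_0^1f_i\le1$. Put
$$\bar f_n=\frac1n\sum_{i=1}^nf_i .$$
For a function $v$ on $[0,1]$, write $\|v\|$ for the supremum norm, $\|v\|_{C^2}=\|v\|+\|v'\|+\|v''\|$ and $\|v\|_{1,2}^2=\int_0^1(v^2+v'^2)$. Our conditions are:

- (A1) each $f_i$ is twice continuously differentiable, and $n^{-1}\sum_{i\le n}\|f_i\|_{C^2}=O_p(1)$;
- (A2) for some $c>0$, the probability that $\bar f_n\ge c$ and $\bar f_n'\le-c$ on $[0,1]$ tends to one;
- (A3) $\|\bar f_n-f\|\to0$ in probability, for a non-random function $f$.

Under (A1) and (A3), $f'$ exists and is Lipschitz, and $\|\bar f_n'-f'\|\to0$ in probability, by (5.1) below.

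Suppose that $(X_i,f_i)$ is stationary and ergodic with $E\|f_1\|_{C^2}<\infty$. Then (A1) and (A3) follow from the ergodic theorem, with $f$ the marginal density. Condition (A2) then says that $f(1)>0$ and $f'<0$ on $[0,1]$. An example is any stationary ergodic model $X_i=m_i+s_i\varepsilon_i$ in which $m_i$ and $s_i>0$ are predictable, $Es_1^{-3}<\infty$, and $\varepsilon_i$ is independent of the past with a density having two bounded continuous derivatives. With such innovations this covers causal linear processes of any memory, and GARCH processes.

Let $\mathrm{CM}_Iv$ be the least concave majorant of $v$ on $I$, and let $\mathrm D_Iv=\mathrm{CM}_Iv-v$. Put $\hat F_n=\mathrm{CM}_{[0,1]}F_n$, let $\hat f_n$ be its left derivative, and define
$$A_n(t)=n^{2/3}\big(\hat F_n(t)-F_n(t)\big).$$
With $W$ a two-sided Brownian motion and $Z(s)=W(s)-s^2$, the processes
$$\zeta(s)=[\mathrm D_{\mathbb R}Z](s),\qquad \eta(s)=[\mathrm{CM}_{\mathbb R}Z]'(s)+2s$$
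are stationary, and $\eta(0)$ has a bounded symmetric density (Groeneboom (1989)). Put
$$\kappa_k=\int_0^\infty\mathrm{cov}\big(\zeta(0)^k,\zeta(s)^k\big)\,ds .$$
For a positive function $\gamma$ with negative derivative, define
$$c_{1\gamma}=\left(\frac{|\gamma'|}{2\gamma^2}\right)^{1/3},\qquad c_{2\gamma}=\left(\frac{4\gamma}{|\gamma'|^2}\right)^{1/3}.$$

We need weights that depend on the density. Let $w(t,x,y)$ be continuous on $[0,1]\times(0,\infty)\times(-\infty,0)$ and locally Lipschitz in $(x,y)$, uniformly in $t$. Write $w_\gamma(t)=w(t,\gamma(t),\gamma'(t))$ and
$$\mu(\gamma)=E[\zeta(0)^k]\int_0^1c_{1\gamma}^{-k}\,w_\gamma\,dt .$$

**Theorem 2.1** *Suppose that (A1)–(A3) hold and let $k\ge1$. Then*
$$n^{1/6}\left(\int_0^1A_n^k\,w_{\bar f_n}\,dt-\mu(\bar f_n)\right)$$
*converges in distribution to a centered normal random variable with variance*
$$\sigma^2=2\kappa_k\int_0^1c_{2f}\,c_{1f}^{-2k}\,w_f^2\,dt .$$

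For an independent sample from $f$ and $w=g(t)$, this is Theorem 2.1 of Kulikov and Lopuhaä (2004). Dependence changes only the centering. Section 4 shows that $\mu(\bar f_n)$ cannot in general be replaced by $\mu(f)$.

For the supremum distance, $\bar f_n$ need not converge.

**Theorem 2.2** *Suppose that (A1) and (A2) hold. Then $\|\hat F_n-F_n\|=O_p\big((\log n/n)^{2/3}\big)$.*

The same method applies to the Grenander estimator.

**Theorem 2.3** *Suppose that (A1)–(A3) hold. Let $p\ge1$ and let $g\ge0$ be Lipschitz on $[0,1]$. If $p>1$, assume that $g$ vanishes near $0$ and $1$. Define*
$$\nu(\gamma)=E|\eta(0)|^p\int_0^1(c_{1\gamma}c_{2\gamma})^{-p}g\,dt .$$
*If $q_n$ is any random function with $\|q_n-\bar f_n\|_{1,2}=o_p(n^{-5/12})$, then*
$$n^{1/6}\left(n^{p/3}\int_0^1|\hat f_n-q_n|^pg\,dt-\nu(\bar f_n)\right)$$
*converges in distribution to a centered normal random variable with variance*
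$$\tilde\sigma^2=2\int_0^\infty\mathrm{cov}\big(|\eta(0)|^p,|\eta(s)|^p\big)\,ds\int_0^1c_{2f}(c_{1f}c_{2f})^{-2p}g^2\,dt .$$

One may always take $q_n=\bar f_n$. If $\|\bar f_n-f\|_{1,2}=o_p(n^{-5/12})$, one may take $q_n=f$ and center at $\nu(f)$, exactly as for independent observations.

**Remark 2.1** Ergodicity cannot replace (A1). Repeat each term of an independent sequence twice, and start at a random phase. The result is stationary and ergodic, but $A_n$ is inflated by a factor $2^{2/3}$.

## 3 Testing monotonicity of the marginal density

For $r=0,1$ we estimate the $r$th derivative of the density by
$$\tilde f_{n,r}(t)=\int_{[0,1]}K_{r,h}(t,x)\,dF_n(x),\qquad t\in[0,1].$$
We assume that

- (K1) $K_{r,h}(t,x)=0$ for $|t-x|>h$, $|K_{r,h}|\le Ch^{-1-r}$, and $K_{r,h}$ is Lipschitz in $t$ with constant $Ch^{-2-r}$;
- (K2) $\int_0^1K_{r,h}(t,x)\ell(x)\,dx=\ell^{(r)}(t)$ for every affine function $\ell$;
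- (K3) $h\asymp n^{-\beta}$, where $1/6<\beta<2/9$.

The local linear density estimator, with a continuously differentiable kernel on $[-1,1]$ that vanishes at $\pm1$ and with $h\asymp n^{-1/5}$, satisfies these conditions. The statistic of Kulikov and Lopuhaä (2004) is
$$T_n=\frac{n^{1/6}}{\hat\sigma_n}\left(\int_0^1A_n^k\,|\tilde f_{n,1}|^{(k+1)/3}\,dt-\hat\mu_n\right),$$
where
$$\hat\mu_n=2^{k/3}E[\zeta(0)^k]\int_0^1|\tilde f_{n,0}|^{2k/3}|\tilde f_{n,1}|^{1/3}dt,\qquad 
\hat\sigma_n^2=2^{(2k+5)/3}\kappa_k\int_0^1|\tilde f_{n,0}|^{(4k+1)/3}dt .$$
Lemma 5.6 shows that $\kappa_k>0$.

**Theorem 3.1** *Suppose that (A1), (A3) and (K1)–(K3) hold, and let $k\ge1$.*

1. *If $f(1)>0$ and $f'<0$ on $[0,1]$, then $T_n$ converges in distribution to a standard normal random variable.*
2. *If $f$ is not non-increasing on $[0,1]$, then $T_n\to+\infty$ in probability.*

Thus the test that rejects when $T_n$ exceeds the normal quantile $z_{1-\alpha}$ has asymptotic level $\alpha$ at each process in part 1, and it is consistent. The level is pointwise in the process, and densities with flat parts are excluded.

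For independent observations, flat parts can be handled by calibrating at the uniform distribution (Kulikov and Lopuhaä (2004), Beare (2021)). In our setting no test can handle them. Let $\mathcal P$ be the class of stationary ergodic sequences with values in $[0,1]$ whose conditional densities given the past satisfy $E\|f_1\|_{C^2}<\infty$.

**Theorem 3.2** *Let $\varphi_n(X_1,\dots,X_n)$ be tests with $E\varphi_n\to1$ for every process in $\mathcal P$ whose marginal density is not non-increasing. Then there is a process in $\mathcal P$ with uniform marginal density for which $\limsup_nE\varphi_n=1$.*

## 4 An example with long memory

Let $\varepsilon_i$ be independent standard normal variables, let $1/2<H<1$, and put
$$X_i=-1+\varepsilon_i+U_i,\qquad U_i=\sum_{j\ge1}a_j\varepsilon_{i-j},\qquad a_j\sim j^{H-3/2}. \tag{4.1}$$
The marginal density $f$ is normal with mean $-1$, and (A1)–(A3) hold. The average $\bar U_n$ is normal, with variance asymptotic to $v_H^2n^{2H-2}$ for some $v_H>0$. Take $w=g(t)$ and define
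$$b=E[\zeta(0)^k]\int_0^1\big(c_{1f}^{-k}\big)'g\,dt .$$
This is nonzero for $g=1$, because $f^2/|f'|$ is strictly decreasing on $[0,1]$.

**Corollary 4.1** *In model (4.1) the following statements hold.*

1. *If $H<5/6$, then $n^{1/6}\big(\int_0^1 A_n^kg-\mu(f)\big)\to N(0,\sigma^2)$ in distribution.*
2. *If $H>5/6$, then $n^{1-H}\big(\int_0^1 A_n^kg-\mu(f)\big)\to N(0,b^2v_H^2)$ in distribution.*
3. *If $H<7/12$, then Theorem 2.3 holds with $q_n=f$ and centering $\nu(f)$.*
4. *For every $H$, under (K1)–(K3), $T_n\to N(0,1)$ in distribution.*

So for $H>5/6$ and $b\neq0$, centering at the true value $\mu(f)$ destroys the $n^{1/6}$ limit theorem, whereas the estimated centering in $T_n$ preserves it.

## 5 Proofs

We begin with the embedding. It is the construction of Popov and Teixeira (2015), run from the sample to the Poisson process. Let $e_1,\dots,e_n$ be independent standard exponential variables, independent of $\mathcal F_n$, and put
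$$\gamma_n=\frac1n\sum_{i=1}^ne_if_i .$$
For a point process $\Pi$ on $[0,1]\times(0,\infty)$, let $N_\gamma(t)$ be the number of its points $(x,y)$ with $x\le t$ and $y\le n\gamma(x)$.

**Lemma 5.1** *On an extension of the probability space there is a Poisson process $\Pi$ of unit intensity such that $n(F_n(t)-F_n(0))=N_{\gamma_n}(t)$ for all $t\in[0,1]$. Under (A1),*
$$\|\gamma_n\|_{C^2}=O_p(1),\qquad\|\gamma_n-\bar f_n\|_{1,2}=O_p(n^{-1/2}).$$

**Proof:** Put $G_i=\sum_{l\le i}e_lf_l$. Let $\Pi$ consist of the points $P_i=(X_i,G_i(X_i))$ with $X_i\in[0,1]$, together with those points of an independent unit Poisson process that lie above $G_n$. The identity for $F_n$ is then clear.

Let $v\ge0$ be bounded and measurable with bounded support, and set $v(P_i)=0$ if $X_i\notin[0,1]$. Define
$$L_i=\exp\Big\{-\sum_{l\le i}v(P_l)+\int_0^1\!\!\int_0^{G_i(t)}(1-e^{-v(t,y)})\,dy\,dt\Big\}.$$
Condition on $\mathcal F_{i-1}$ and $e_1,\dots,e_{i-1}$. Given also $e_i=x$, the expectation of $e^{-v(P_i)}$ is
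$$\lambda(x)=1-\int_0^1\big(1-e^{-v(t,\,G_{i-1}(t)+xf_i(t))}\big)f_i(t)\,dt\ \ge\ e^{-\sup v}.$$
Moreover $L_i/L_{i-1}=e^{-v(P_i)}\exp\int_0^{e_i}(1-\lambda)$. The conditional expectation of this ratio is therefore
$$\int_0^\infty\lambda(x)\exp\Big(-\int_0^x\lambda\Big)dx=1 .$$
Hence $EL_n=1$. Integrating out the points above $G_n$ gives
$$E\exp\Big(-\int v\,d\Pi\Big)=EL_n\cdot\exp\Big(-\iint(1-e^{-v})\Big),$$
which is the Laplace functional of the unit Poisson process.

Taylor's formula gives the standard interpolation inequalities
$$\|v\|\le C\Big(\int_0^1|v|\Big)^{2/3}\|v\|_{C^2}^{1/3},\qquad\|v'\|\le C\|v\|^{1/2}\|v\|_{C^2}^{1/2}, \tag{5.1}$$
valid for any $v$ on $[0,1]$ with Lipschitz derivative. Since $\int f_i\le1$ and $\int f_i'^2=[f_if_i']_0^1-\int f_if_i''$, they imply $\|f_i\|_{1,2}^2\le C\|f_i\|_{C^2}$. Consequently
$$E\big[\|\gamma_n-\bar f_n\|_{1,2}^2\mid\mathcal F_n\big]\le\frac C{n^2}\sum_i\|f_i\|_{C^2},\qquad E\big[\|\gamma_n\|_{C^2}\mid\mathcal F_n\big]\le\frac1n\sum_i\|f_i\|_{C^2}.\qquad∎$$

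From here until Lemma 5.6 we consider only the Poisson process. Fix $0<c_0<C_0$. Let $\mathcal G$ be the set of functions $\gamma$ on $[0,1]$ such that $\gamma$ and $-\gamma'$ take values in $[c_0,C_0]$ and $\gamma'$ is Lipschitz with constant $C_0$. Constants $c,C$ may depend on $c_0,C_0,k,p,w,g$. We take $n$ large and write $R=\lceil\log n\rceil$.

Let $t_j=jn^{-1/3}$, and call $[t_j,t_{j+1}]\cap[0,1]$ the $j$th cell. A cell is *interior* if $R\le j\le n^{1/3}-R$. Define
$$Y_{j\gamma}(s)=n^{-1/3}\big(N_\gamma(t_j+sn^{-1/3})-N_\gamma(t_j)\big)-n^{1/3}\gamma(t_j)s=m_{j\gamma}(s)+M_{j\gamma}(s),$$
where $m_{j\gamma}=EY_{j\gamma}$. Then
$$m_{j\gamma}(0)=m_{j\gamma}'(0)=0,\qquad m_{j\gamma}''(s)=\gamma'(t_j+sn^{-1/3}). \tag{5.2}$$

The next lemma is deterministic. Put $\epsilon=c_0/100$.

**Lemma 5.2** *Let $Y=m+M$ be upper semicontinuous on a closed interval $I\ni0$, where $m(0)=m'(0)=0$ and $-C_0\le m''\le-c_0$. Suppose that, for some $K\ge1$,*
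$$|M(s)|\le\epsilon(|s|\vee K)^2,\qquad s\in I. \tag{5.3}$$
*Then $|Y|$ and $|\mathrm{CM}_IY|$ are at most $CK^2$ on $I\cap[-1,2]$. For $r\ge2K$, we have $\mathrm{CM}_IY=\mathrm{CM}_{I\cap[-r,r]}Y$ on $I\cap[0,1]$.*

**Proof:** We have $Y\le\epsilon K^2$ on $I$ and $Y\ge-CK^2$ on $I\cap[-1,2]$. This gives the first statement.

For $s\in I\cap[0,1]$, there are $x\le s\le y$ such that $\mathrm{CM}_IY$ is affine on $[x,y]$ and equals $Y$ at $x$ and $y$. Suppose that $z=|x|\vee|y|\ge2K$. Then $y-x\ge z/2$, so
$$Y\Big(\frac{x+y}2\Big)-\frac{Y(x)+Y(y)}2\ge\frac{c_0z^2}{32}-2\epsilon z^2>0 .$$
This is impossible. Hence $[x,y]\subset[-2K,2K]$, which gives the second statement. ∎

**Lemma 5.3** *For each $j$ there is an event $\Omega_j$ with $P(\Omega_j^c)\le n^{-10}$, determined by the points of $\Pi$ with $|x-t_j|\le Rn^{-1/3}$, on which*
$$|M_{j\gamma}(s)-M_{j\gamma}(s')|\le C\big(\sqrt{|s-s'|R}+n^{-1/3}R^3\big), \tag{5.4}$$
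$$|M_{j\gamma}(s)-M_{j\tilde\gamma}(s)|\le C\big(R\|\gamma-\tilde\gamma\|^{1/2}+n^{-1/3}R^3\big) \tag{5.5}$$
*for all $\gamma,\tilde\gamma\in\mathcal G$ and all $s,s'\in[-R,R]$ in the domain. On $\Omega=\bigcap_j\Omega_j$, every $M_{j\gamma}$ satisfies (5.3) on its whole domain, with $K=CR^{1/3}$.*

**Proof:** On the window $|x-t_j|\le Rn^{-1/3}$, each $\gamma\in\mathcal G$ is within $CR^2n^{-2/3}$ of an affine function $\ell$ with $\ell(t_j)\in n^{-2/3}\mathbb Z$ and slope in $n^{-1/3}\mathbb Z$. Only $O(n)$ such functions are needed.

Replace $\gamma,\tilde\gamma$ by affine functions of this kind, and round $s,s'$ to multiples of $n^{-2/3}$. The regions being counted change only within strips of area $O(R^3)$, taken from a fixed family of polynomial size. Let $\Omega_j$ be the event that:

- each of these strips contains at most $CR^3$ points;
- each rounded centered count, and each difference of two such counts, is at most $C(\sqrt{aR}+R)$ in absolute value, where $a$ is the area of the region or of the symmetric difference.

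By Bernstein's inequality, $P(\Omega_j^c)\le n^{-10}$ if $C$ is large. In (5.4) we have $a\le Cn^{2/3}|s-s'|+C$, and in (5.5) we have $a\le Cn^{2/3}R\|\gamma-\tilde\gamma\|+CR^3$. Division by $n^{1/3}$ gives both bounds.

Now take $K=K_0R^{1/3}$ with $K_0$ large. On $\Omega$, (5.4) shows that every increment of $M_{j\gamma}$ over an interval of length at most $K$ is bounded by $\epsilon K^2/2$, since each such interval lies in some window. Adding $\lceil|s|/K\rceil$ increments gives (5.3). ∎

Define
$$A_\gamma=n^{-1/3}\mathrm D_{[0,1]}N_\gamma,\qquad B_\gamma=n^{-2/3}(\mathrm{CM}_{[0,1]}N_\gamma)'-n^{1/3}\gamma .$$
The operator $\mathrm{CM}$ commutes with the addition of affine functions. So in the coordinate $s$ of cell $j$, these processes are $\mathrm DY_{j\gamma}$ and $(\mathrm{CM}\,Y_{j\gamma})'-m_{j\gamma}'$. Lemmas 5.2 and 5.3 give
$$\sup_{\gamma\in\mathcal G}\|A_\gamma\|\le CR^{2/3}\quad\text{on }\Omega. \tag{5.6}$$

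We treat Theorems 2.1 and 2.3 together. For the latter we have to smooth $|x|^p$ at zero. Let $\chi$ be a smooth function with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$. For $0<\tau\le1$, put
$$\psi_\tau^-(x)=(1-\chi(x/\tau))|x|^p,\qquad\psi_\tau^+(x)=\psi_\tau^-(x)+\tau\chi(x/\tau).$$
Then $\psi_\tau^-(x)\le|x|^p\le\psi_\tau^+(x)$, and both functions satisfy
$$|\psi'(x)|+\tau|\psi''(x)|\le C(1+|x|)^p. \tag{5.7}$$
Let $\tau_n=n^{-1/10}$.

Our parameter is $\theta=(\gamma,u)\in\Theta=\mathcal G\times\{u:\|u\|_{1,2}\le1\}$, with metric
$$d(\theta,\tilde\theta)=\|\gamma-\tilde\gamma\|^{1/2}+\|u-\tilde u\| .$$
By (5.1), $\|\gamma'-\tilde\gamma'\|\le Cd(\theta,\tilde\theta)$. In the supremum norm, the $\delta$-entropy of $\mathcal G$ is $O(\delta^{-1/2})$ and that of $\{\|u\|_{1,2}\le1\}$ is $O(\delta^{-1})$ (Birman and Solomjak (1967)). Hence $\Theta$ has a $\delta$-net with at most $e^{C/\delta}$ points.

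We consider two kinds of functionals $J$, with approximate means $\bar J$:

(a) $\displaystyle J(\theta)=\int_0^1A_\gamma^kw_\gamma\,dt$ and $\bar J(\theta)=\mu(\gamma)$;

(b) $\displaystyle J(\theta)=\int_0^1\psi(B_\gamma+u)g\,dt$ and $\displaystyle\bar J(\theta)=\int_0^1E\psi\Big(\frac{\eta(0)}{c_{1\gamma}c_{2\gamma}}+u\Big)g\,dt$, where $\psi=\psi_{\tau_n}^\pm$.

For an interior cell and $2\le r\le R$, write $Y=Y_{j\gamma}$ and $\hat Y=\mathrm{CM}_{[-r,r]}Y$. In the two cases define, respectively,
$$\phi_j^r(\theta)=\int_0^1(\hat Y-Y)^kw_\gamma\,ds,\qquad\phi_j^r(\theta)=\int_0^1\psi(\hat Y'-m_{j\gamma}'+u)g\,ds .$$
Here $w_\gamma,u,g$ are evaluated at $t_j+sn^{-1/3}$. Let $\bar\phi_j(\theta)$ be $n^{1/3}$ times the contribution of the cell to $\bar J(\theta)$.

**Lemma 5.4** *The following statements hold uniformly in interior $j$, in $\theta,\tilde\theta\in\Theta$ and in $2\le r\le R$.*

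1. *Each moment of $\phi_j^r(\theta)$ is bounded, and $\|\phi_j^R(\theta)-\phi_j^r(\theta)\|_{L_2(P)}\le Ce^{-r}$.*
2. *$|E\phi_j^R(\theta)-\bar\phi_j(\theta)|\le\tau_n^{-1}n^{-1/3}R^C$.*
3. *Let $\Delta_j=\phi_j^R(\theta)-\phi_j^R(\tilde\theta)$, where $d(\theta,\tilde\theta)\le\delta$ and $n^{-1/3}\le\delta\le1$. Then $|\Delta_j|\le\tau_n^{-1}R^C\delta$ on $\Omega_j$, and $\|\Delta_j\|_{L_2(P)}\le C\delta^{0.58}$.*

**Proof:** *Part 1.* Let $K$ be the smallest constant for which $M_{j\gamma}$ satisfies (5.3) on $[-R,R]$. This process has independent increments, jumps of size $n^{-1/3}$ and variance at most $C|s|$. Bernstein's maximal inequality on the intervals $|s|\le2^lx$, $l\ge0$, gives $P(K>x)\le Ce^{-cx^2}$.

By Lemma 5.2 and concavity, $|Y|$, $|\hat Y|$ and $|\hat Y'|$ are at most $CK^2$ on $[0,1]$. Also $\phi_j^r=\phi_j^R$ if $2K\le r$. Part 1 follows from the Cauchy–Schwarz inequality. The same argument applies to Brownian motion with parabolic drift on $\mathbb R$.

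*A continuity bound.* Write $\tilde Y=Y_{j\tilde\gamma}$ and $\Lambda=r+\sup_{|s|\le r}(|Y|+|\tilde Y|)$. We claim that
$$|\phi_j^r(\theta)-\phi_j^r(\tilde\theta)|\le C\tau^{-1}\Lambda^C\Big(\sup_{|s|\le r}|Y-\tilde Y|+d(\theta,\tilde\theta)\Big). \tag{5.8}$$
Here $\tau=1$ in case (a), and in case (b) $\psi$ may be any function satisfying (5.7).

Since $\mathrm{CM}$ is a contraction in the supremum norm, case (a) is immediate. In case (b), changing $u-m_{j\gamma}'$ costs at most $C\Lambda^Cd(\theta,\tilde\theta)$, by (5.2). With $v=u-m'_{j\gamma}$ fixed, the difference between the integrals for two majorants $\hat Y_1,\hat Y_2$ is
$$\int_0^1Q\,d(\hat Y_1-\hat Y_2),\qquad Q=g\int_0^1\psi'\big(v+x\hat Y_1'+(1-x)\hat Y_2'\big)\,dx .$$
On $[0,1]$ the slopes are monotone and bounded by $C\Lambda$, and the supremum and total variation of $v$ are at most $C$. Thus the supremum and total variation of $Q$ are at most $C\tau^{-1}\Lambda^C$. Integration by parts proves (5.8). This argument applies to any two bounded paths.

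*Part 2.* Put $a=\gamma(t_j)$, $b=\gamma'(t_j)$ and $\rho(s)=a^{-1}\int_0^s\gamma(t_j+xn^{-1/3})\,dx$. On $[-R,R]$ we have $\rho'=1+O(n^{-1/3}R)$.

A centered unit Poisson process can be coupled with Brownian motion so that their distance on $[0,T]$ exceeds $C\log T+x$ with probability at most $Ce^{-cx}$ (Komlós, Major and Tusnády (1975); see Ethier and Kurtz (1986), Section 7.5). Let $Z_{ab}(s)=W(as)+bs^2/2$. Outside an event of probability $O(n^{-10})$ we then have
$$\sup_{|s|\le R}|Y(s)-Z_{ab}(\rho(s))|\le Cn^{-1/3}R^3,\qquad\sup_{|s|\le2R}|Z_{ab}(s)|\le CR^2 .$$
By Lemma 5.2 we may also assume that the majorants of $Z_{ab}$ over $\rho([-R,R])$ and over $\mathbb R$ agree on $[0,2]$.

We remove the time change by the idea of Lemma 5.6 in Kulikov and Lopuhaä (2004). The value of a concave majorant at $s$ is a supremum over chords, that is, over convex combinations of two function values. The map $\rho$ changes the coefficients of these combinations by $O(n^{-1/3}R)$. Therefore, for $s\in[0,1]$,
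$$[\mathrm{CM}_{[-R,R]}Y](s)=[\mathrm{CM}_{\mathbb R}Z_{ab}](\rho(s))+O(n^{-1/3}R^3)=[\mathrm{CM}_{\mathbb R}Z_{ab}](s)+O(n^{-1/3}R^3). \tag{5.9}$$

In case (a) we may thus replace $\hat Y-Y$ by $[\mathrm D_{\mathbb R}Z_{ab}]\circ\rho$. In case (b), the proof of (5.8) allows us to replace $\hat Y'-m_{j\gamma}'$ by $[\mathrm{CM}_{\mathbb R}Z_{ab}]'(s)-bs$. The error in $\phi_j^R$ is at most $\tau^{-1}n^{-1/3}R^C$. The exceptional event contributes $O(n^{-5})$ to the expectations, by the moment bounds.

By Brownian scaling, $[\mathrm D_{\mathbb R}Z_{ab}](s)$ and $[\mathrm{CM}_{\mathbb R}Z_{ab}]'(s)-bs$ are distributed as the stationary processes
$$c_1^{-1}\zeta(s/c_2)\quad\text{and}\quad(c_1c_2)^{-1}\eta(s/c_2),\qquad c_i=c_{i\gamma}(t_j). \tag{5.10}$$
The functions $c_{i\gamma}$ vary by $O(n^{-1/3})$ over a cell. This proves part 2.

*Part 3.* By (5.2), $|m_{j\gamma}-m_{j\tilde\gamma}|\le Cr^2\delta$ on $[-r,r]$. Here it matters that the term $n^{1/3}(\gamma-\tilde\gamma)(t_j)s$ has been removed. The bound on $\Omega_j$ now follows from (5.4), (5.5) and (5.8).

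The process $M_{j\gamma}-M_{j\tilde\gamma}$ on $[-r,r]$ involves only the points in a region of area at most $2r\delta^2n^{2/3}$. By Doob's inequality, its supremum has $L_4(P)$-norm at most $Cr^{1/2}\delta$. Take $r=2+\log(1/\delta)$ and combine (5.8) with part 1. This gives
$$\|\Delta_j\|_{L_2(P)}\le C\tau^{-1}\delta\,(2+\log(1/\delta))^C. \tag{5.11}$$
That is enough in case (a), and in case (b) when $\delta^{2/5}\le\tau_n$.

Otherwise, put $\tau=\delta^{2/5}>\tau_n$ and replace $\psi^\pm_{\tau_n}$ by $\psi^\pm_\tau$. This changes $\phi_j^R$ by at most $C\tau V$, where
$$V=\int_0^1\chi\big((\hat Y'-m_{j\gamma}'+u)/(2\tau)\big)\,ds\le1 .$$
Apply the proof of part 2 to the function $\tau\chi(x/(2\tau))$, which satisfies (5.7). Since $\eta(0)$ has a bounded density,
$$EV\le C\tau+\tau^{-2}n^{-1/3}R^C\le C\tau .$$
So the replacement costs at most $C\tau^{3/2}=C\delta^{3/5}$ in $L_2(P)$. For $\psi_\tau^\pm$, the right side of (5.11) is at most $C\delta^{0.58}$. ∎

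Define
$$S_n(\theta)=n^{-1/6}\sum_{j\ \mathrm{interior}}\big(\phi_j^R(\theta)1_{\Omega_j}-E[\phi_j^R(\theta)1_{\Omega_j}]\big).$$
The summands are $2R$-dependent. By Lemma 5.4, the indicator changes each $\phi_j^R(\theta)$ by $O(n^{-2})$ in $L_2(P)$.

On $\Omega$, Lemmas 5.2 and 5.3 show that an interior cell contributes exactly $n^{-1/3}\phi_j^R(\theta)$ to $J(\theta)$. The other $O(R)$ cells contribute at most $n^{-1/3}R^C$. In case (a) this follows from (5.6). In case (b) with $p>1$, the weight vanishes on these cells. In case (b) with $p=1$, use that a concave function bounded by $CK^2$ on a cell has total variation at most $4CK^2$ there. Together with part 2 of Lemma 5.4, this gives
$$\sup_{\theta\in\Theta}\big|n^{1/6}(J(\theta)-\bar J(\theta))-S_n(\theta)\big|\le n^{-1/15}R^C\quad\text{on }\Omega. \tag{5.12}$$

The next lemma allows us to insert a random parameter, however it depends on $\Pi$.

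**Lemma 5.5** *For $\theta_0\in\Theta$ and $0<\delta\le1$, with $E^*$ denoting outer expectation,*
$$\limsup_{n\to\infty}E^*\sup_{d(\theta,\theta_0)\le\delta}|S_n(\theta)-S_n(\theta_0)|\le C\delta^{1/20}.$$

**Proof:** Let $d(\theta,\tilde\theta)\le x$, where $n^{-1/3}\le x\le1$. The variables $\phi_i^r$ and $\phi_j^r$ are independent if $2r\le|i-j|$. Parts 1 and 3 of Lemma 5.4 therefore give
$$\sum_j|\mathrm{cov}(\Delta_i,\Delta_j)|\le C\sum_{l\ge0}\min(x^{1.16},e^{-l/2})\le Cx^{1.1}.$$
The same bound holds with the indicators included.

Group the summands of $S_n(\theta)-S_n(\tilde\theta)$ into blocks of $2R$ consecutive terms. The odd blocks are independent, and so are the even blocks. Their variances add up to at most $Cx^{1.1}$, and each block is bounded by $n^{-1/15}R^Cx$. By Bernstein's inequality, the expected maximum of $|S_n(\theta)-S_n(\tilde\theta)|$ over any $e^{C/x}$ such pairs is at most
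$$C\big(x^{0.55}x^{-1/2}+n^{-1/15}R^Cx\cdot x^{-1}\big)=C\big(x^{1/20}+n^{-1/15}R^C\big). \tag{5.13}$$

Take nets of the ball around $\theta_0$ with radii $2^{-l}\delta$, starting with $\{\theta_0\}$ and stopping at the last radius that is at least $n^{-1/3}$. Link each point to a nearest point of the preceding net. There are $O(R)$ levels, so the sum of the bounds (5.13) is $C\delta^{1/20}+o(1)$.

Finally, every $\theta$ is within $2n^{-1/3}$ of the finest net. By the pathwise bound in part 3 of Lemma 5.4, this last step changes $S_n$ by at most $n^{1/6}\tau_n^{-1}R^Cn^{-1/3}=o(1)$. ∎

**Lemma 5.6** *Let $f\in\mathcal G$ and $\theta_0=(f,0)$. Then $S_n(\theta_0)$ converges in distribution to $N(0,\sigma^2)$ in case (a), and to $N(0,\tilde\sigma^2)$ in case (b). Moreover, $\kappa_k>0$.*

**Proof:** Fix $l\ge0$ and let $t_j\to t$. The coupling (5.9) holds equally on $[0,l+1]$. In case (a), (5.10) and the moment bounds show that
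$$\mathrm{cov}(\phi_j^R,\phi_{j+l}^R)\to\frac{w_f(t)^2}{c_{1f}(t)^{2k}}\int_0^1\!\!\int_l^{l+1}\mathrm{cov}\Big(\zeta\big(s/c_{2f}(t)\big)^k,\zeta\big(s'/c_{2f}(t)\big)^k\Big)\,ds'\,ds .$$
The covariances are bounded by $Ce^{-l/2}$. Summing over $j$ and $l$, we get $\mathrm{var}\,S_n(\theta_0)\to\sigma^2$ by dominated convergence. Case (b) is the same, because $|\psi(x)-|x|^p|\le\tau_n$.

For a centered sum of $m$-dependent terms with total variance one, the Kolmogorov distance to the normal law is at most $Cm^2$ times the sum of the third absolute moments (Chen and Shao (2004)). If the limit variance is positive, this bound is $O(R^2n^{-1/6})$. If it is zero, Chebyshev's inequality applies.

It remains to show that $\kappa_k>0$. Call $[j,j+1]$ *low* if on this interval $Z$ stays strictly below the chord joining $(j-1,Z(j-1))$ and $(j+2,Z(j+2))$. This has positive probability.

Condition on the values of $Z$ at the integers, on the set of low intervals, and on the path outside these intervals. This determines $\mathrm{CM}_{\mathbb R}Z$. The paths on the low intervals are then independent bridges, each conditioned on an open set of paths on which $\int_j^{j+1}\zeta^k$ is continuous and non-constant. So the expected conditional variance of $\int_j^{j+1}\zeta^k$ is a positive number $c$. It does not depend on $j$, because shifting $Z$ amounts in law to adding an affine function. Hence $\mathrm{var}\int_0^T\zeta^k\ge cT$ for integer $T$, and $2\kappa_k\ge c$. ∎

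We now return to the observations. Under (A1) and (A2), Lemma 5.1 and (5.1) show that $c_0$ and $C_0$ can be chosen so that $\liminf_n P(\gamma_n,\bar f_n\in\mathcal G)$ is arbitrarily close to one. If (A3) holds as well, then $f\in\mathcal G$. It suffices to argue on the event that $\gamma_n,\bar f_n\in\mathcal G$. Note that
$$A_n=A_{\gamma_n},\qquad n^{1/3}(\hat f_n-\gamma_n)=B_{\gamma_n}.$$

**Proof of Theorem 2.1:** Take $\theta_n=(\gamma_n,0)$. Then $d(\theta_n,\theta_0)\to0$ in probability, so $S_n(\theta_n)-S_n(\theta_0)=o_p(1)$ by Lemma 5.5. By (5.12) and Lemma 5.6, the theorem holds with $\gamma_n$ in place of $\bar f_n$. By (5.6) and the Lipschitz condition on $w$, replacing $\gamma_n$ by $\bar f_n$ changes the statistic by
$$O_p\big(n^{1/6}R^{2k/3}\|\gamma_n-\bar f_n\|_{1,2}\big)=o_p(1).\qquad∎$$

**Proof of Theorem 2.2:** Apply (5.6) with $\gamma=\gamma_n$. ∎

**Proof of Theorem 2.3:** Take $u_n=n^{1/3}(\gamma_n-q_n)$ and $\theta_n=(\gamma_n,u_n)$. Then $\|u_n\|_{1,2}=o_p(n^{-1/12})$. With superscripts indicating the choice of $\psi$,
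$$J^-(\theta_n)\le n^{p/3}\int_0^1|\hat f_n-q_n|^pg\,dt\le J^+(\theta_n).$$
The function $x\mapsto E|\eta(0)+x|^p$ is even and has a locally bounded second derivative, because $\eta(0)$ has a bounded symmetric density. Hence
$$\bar J^\pm(\theta_n)=\nu(\gamma_n)+O(\tau_n^2+\|u_n\|^2)=\nu(\bar f_n)+o_p(n^{-1/6}).$$
By (5.12) and Lemma 5.5, the statistic in the theorem lies between $S_n^-(\theta_0)+o_p(1)$ and $S_n^+(\theta_0)+o_p(1)$. The two versions of $\phi_j^R$ differ by at most $C\tau_n$, so $S_n^+(\theta_0)-S_n^-(\theta_0)$ has mean zero and variance $O(R\tau_n^2)$. Now apply Lemma 5.6. ∎

**Proof of Theorem 3.1:** Write
$$\tilde f_{n,r}(t)=\int_0^1K_{r,h}(t,x)\bar f_n(x)\,dx+V_r(t).$$
By (A1), (K1) and (K2), the integral equals $\bar f_n^{(r)}(t)+O_p(h)$, uniformly in $t$. The term $V_r(t)$ is an average of martingale differences. Since $\int f_i\le1$,
$$E\int_0^1V_r^2\le\frac1{n^2}\sum_iE\iint K_{r,h}(t,x)^2f_i(x)\,dx\,dt\le\frac C{nh^3}.$$
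In the same way $E\int V_r'^2\le C/(nh^5)$. The inequality $\|V\|^2\le\int V^2+2(\int V^2\int V'^2)^{1/2}$ then gives $\|V_r\|^2=O_p(1/(nh^4))$. By (K3), there is a $c>0$ such that, for $r=0,1$,
$$\|\tilde f_{n,r}-\bar f_n^{(r)}\|=o_p(1),\qquad\int_0^1|\tilde f_{n,r}-\bar f_n^{(r)}|=O_p(n^{-1/6-c}). \tag{5.14}$$

In part 1, condition (A2) holds. Apply Theorem 2.1 with $w(t,x,y)=|y|^{(k+1)/3}$. With probability tending to one, the functions $|\tilde f_{n,r}|$ and $|\bar f_n^{(r)}|$ take values in a fixed compact subset of $(0,\infty)$. So (5.14) and Theorem 2.2 give
$$\hat\mu_n-\mu(\bar f_n)=o_p(n^{-1/6}),\qquad\int_0^1A_n^k\big(|\tilde f_{n,1}|^{(k+1)/3}-w_{\bar f_n}\big)\,dt=o_p(n^{-1/6}).$$
Also $\hat\sigma_n^2\to\sigma^2>0$ in probability. This proves part 1.

For part 2, let $F(t)=\int_0^tf$. The martingale average $F_n(t)-F_n(0)-\int_0^t\bar f_n$ has variance at most $1/n$. By (A3) and monotonicity, $\|F_n-F_n(0)-F\|\to0$ in probability. Together with (5.14), this yields
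$$n^{-2k/3}\int_0^1A_n^k|\tilde f_{n,1}|^{(k+1)/3}\,dt\to\int_0^1(\mathrm D_{[0,1]}F)^k|f'|^{(k+1)/3}\,dt$$
in probability. There is an open interval on which $f'>0$. There $F$ is strictly convex, so $\mathrm D_{[0,1]}F>0$, and the limit is positive. Since $\hat\mu_n$ and $\hat\sigma_n$ converge to finite positive limits, $T_n\to+\infty$ in probability. ∎

**Proof of Theorem 3.2:** We use a diagonal argument, of the kind familiar from estimation for ergodic processes (Adams and Nobel (1998)). For $l\ge1$, let $(\xi_{l,i})_{i\in\mathbb Z}$ be independent stationary Markov chains on $\{-1,1\}$, where chain $l$ changes sign with probability $p_l\in(0,1/2)$. Given the chains, let the $X_i$ be independent with densities
$$1+\vartheta_i\cos2\pi t,\qquad\vartheta_i=\sum_la_l\xi_{l,i},$$
where $a_l>0$ and $\sum a_l\le1/2$. This process is a factor of a product of mixing processes, so it is ergodic. Its conditional densities have the form $1+\vartheta\cos2\pi t$ with $|\vartheta|\le1/2$. Thus it belongs to $\mathcal P$, and its marginal density is uniform.

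We choose the parameters inductively, starting with $a_1=1/4$. Suppose that $a_1,\dots,a_l$ and $p_1,\dots,p_{l-1}$ are given. The two processes with $\vartheta_i=\sum_{j<l}a_j\xi_{j,i}\pm a_l$ belong to $\mathcal P$, and their marginal densities $1\pm a_l\cos2\pi t$ are not monotone. Choose $n_l\ge l$ such that $E\varphi_{n_l}\ge1-1/l$ for both. Then set
$$p_l=\frac1{3ln_l},\qquad a_{l+1}=\min\Big(\frac{a_l}2,\frac1{ln_l}\Big).$$

The law of the first $n_l$ observations of the full process is within total variation distance $n_lp_l+n_l\sum_{j>l}a_j\le3/l$ of an equal mixture of these two alternatives. Hence $E\varphi_{n_l}\ge1-4/l$ for the full process. ∎

**Proof of Corollary 4.1:** Here $f_i(t)$ is the standard normal density at $t+1-U_i$. The correlations $r_l$ of $(U_i)$ are $O(l^{2H-2})$.

For $j=0,1,2$, the first-order term in the Hermite expansion of $f_i^{(j)}(t)-f^{(j)}(t)$ is $-f^{(j+1)}(t)U_i$. The remainder has Hermite rank at least two and bounded variance, so its covariance at lag $l$ is at most $Cr_l^2$ in absolute value, uniformly in $t$. Its average over $i\le n$ therefore has variance $o(n^{2H-2})$. Integrating over $t$ and using Sobolev's inequality, we obtain
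$$\bar f_n=f-\bar U_nf'+o_p(n^{H-1})\quad\text{in }C^1[0,1].$$
By the chain rule, $\mu(\bar f_n)=\mu(f)-b\bar U_n+o_p(n^{H-1})$. Parts 1 and 2 now follow from Theorem 2.1. Part 3 holds because $\|\bar f_n-f\|_{1,2}=O_p(n^{H-1})$. Part 4 is a special case of Theorem 3.1. ∎

## References

Adams, T.M. and Nobel, A.B. (1998) On density estimation from ergodic processes. *Ann. Probab.* **26** 794–804.

Anevski, D. and Hössjer, O. (2006) A general asymptotic scheme for inference under order restrictions. *Ann. Statist.* **34** 1874–1930.

Bagchi, P., Banerjee, M. and Stoev, S. (2016) Inference for monotone functions under short- and long-range dependence: confidence intervals and new universal limits. *J. Am. Statist. Assoc.* **111** 1634–1647.

Beare, B.K. (2021) Least favorability of the uniform distribution for tests of the concavity of a distribution function. *Stat* **10** e376.

de Bernardini, D.F., Gallesco, C. and Popov, S. (2018) On uniform closeness of local times of Markov chains and i.i.d. sequences. *Stochastic Process. Appl.* **128** 3221–3252.

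Birman, M.Š. and Solomjak, M.Z. (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.

Chen, L.H.Y. and Shao, Q.-M. (2004) Normal approximation under local dependence. *Ann. Probab.* **32** 1985–2028.

Durot, C. (2007) On the $L_p$-error of monotonicity constrained estimators. *Ann. Statist.* **35** 1080–1104.

Durot, C. and Lopuhaä, H.P. (2014) A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electron. J. Statist.* **8** 2479–2513.

Durot, C. and Tocquet, A.-S. (2003) On the distance between the empirical process and its concave majorant in a monotone regression framework. *Ann. Inst. H. Poincaré Probab. Statist.* **39** 217–240.

Ethier, S.N. and Kurtz, T.G. (1986) *Markov Processes: Characterization and Convergence.* Wiley, New York.

Fang, Z. (2019) Refinements of the Kiefer–Wolfowitz theorem and a test of concavity. *Electron. J. Statist.* **13** 4596–4645.

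Groeneboom, P. (1985) Estimating a monotone density. In: *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, Wadsworth, 539–555.

Groeneboom, P. (1989) Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* **81** 79–109.

Groeneboom, P., Hooghiemstra, G. and Lopuhaä, H.P. (1999) Asymptotic normality of the $L_1$ error of the Grenander estimator. *Ann. Statist.* **27** 1316–1347.

Groeneboom, P. and Jongbloed, G. (2013) Testing monotonicity of a hazard: asymptotic distribution theory. *Bernoulli* **19** 1965–1999.

Hart, J.D. (1996) Some automated methods of smoothing time-dependent data. *J. Nonparametr. Statist.* **6** 115–142.

Kiefer, J. and Wolfowitz, J. (1976) Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. verw. Gebiete* **34** 73–85.

Komlós, J., Major, P. and Tusnády, G. (1975) An approximation of partial sums of independent RV's and the sample DF. I. *Z. Wahrsch. verw. Gebiete* **32** 111–131.

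Kulikov, V.N. and Lopuhaä, H.P. (2004) Testing for a monotone density using $L_k$-distances between the empirical distribution function and its concave majorant. Eurandom Report 2004-028.

Kulikov, V.N. and Lopuhaä, H.P. (2005) Asymptotic normality of the $L_k$-error of the Grenander estimator. *Ann. Statist.* **33** 2228–2255.

Kulikov, V.N. and Lopuhaä, H.P. (2008) Distribution of global measures of deviation between the empirical distribution function and its concave majorant. *J. Theoret. Probab.* **21** 356–377.

Lopuhaä, H.P. and Musta, E. (2018) The distance between a naive cumulative estimator and its least concave majorant. *Statist. Probab. Lett.* **139** 119–128.

Popov, S. and Teixeira, A. (2015) Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.* **17** 2545–2593.

Wu, W.B. and Mielniczuk, J. (2002) Kernel density estimation for linear processes. *Ann. Statist.* **30** 1441–1459.
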